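\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dH}{d_{\mathrm{Hell}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Noise-Uniform Stability of Level Set Posteriors]{Noise-Uniform Lipschitz Stability of Bayesian Level Set Posteriors for Typical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian level set methods attach a posterior distribution to an unknown interface. For the hierarchical version of the method, Dunlop, Iglesias and Stuart proved that the posterior is a locally Lipschitz function of the data in the Hellinger distance. However their constant is unbounded as the noise decreases, and exponential in the number $J$ of observations. This paper shows that, outside a set of data of small probability, the Lipschitz constant is $O(J^{3/8})$, whatever the prior, the forward map and the noise covariance. The constant is $O(J^{1/4})$ at most noise levels, and also when the noise level is given a smooth hyperprior. In both of these cases the exponent $1/4$ is optimal, whereas at exceptional noise levels the constant can be of order at least $J^{1/3}$. For point observations of a thresholded Whittle--Mat\'ern field, the smoothness of the interfaces reduces the exponents further.
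\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

In level set inversion \cite{Santosa} a piecewise constant field is written as a thresholded continuous function, so that the topology of its interfaces need not be specified in advance. Iglesias, Lu and Stuart \cite{ILS} placed this representation within the Bayesian theory of inverse problems \cite{Stuart}. Dunlop, Iglesias and Stuart \cite{DIS} then made the length scale of the Gaussian prior part of the unknown. Their well-posedness theorem \cite[Theorem 2.4]{DIS} concerns data $y\in\R^J$ with Gaussian noise of covariance $\Gamma$. It states that the posterior $\mu^y$ exists and that
\begin{equation}\label{eq:old}
\dH(\mu^y,\mu^{y'})\le C(r)\,|y-y'|_\Gamma\qquad\text{whenever }|y|_\Gamma,\,|y'|_\Gamma<r,
\end{equation}
where $|\cdot|_\Gamma=|\Gamma^{-1/2}\cdot|$.

Results of this kind are now available in great generality. Latz \cite{Latz} obtains continuity in the data under very weak hypotheses. Sprungk \cite{Sprungk} proves local Lipschitz bounds with explicit constants, and Dolera and Mainini \cite{DM} give criteria for Lipschitz continuity of general probability kernels. Cvetkovi\'c and Lie \cite{CL} add lower bounds, which indicate that sensitivity to general perturbations of the likelihood grows as the posterior concentrates.

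The size of the constant decides what \eqref{eq:old} says about informative data. The constants in \cite{DIS,Sprungk,CL} contain the reciprocal of the evidence $Z(y)$. With the normalization of \cite{DIS}, a Gaussian integral shows that $\E Z(y)\le 2^{-J/2}$ for data drawn from the model. The evidence can be avoided by noting that the posteriors form an exponential family. This gives a constant proportional to the $|\cdot|_\Gamma$-diameter of the range of the forward map. For point observations with white noise of size $\sigma$ that constant is of order $\sqrt J/\sigma$, which is again unbounded as the noise decreases. In this paper we ask how large the constant must be when the ball in \eqref{eq:old} is replaced by a better chosen set of high probability.

\subsection{Key Contributions of the Paper}

The key contribution is an inequality
\begin{equation}\label{eq:new}
\dH(\mu^y,\mu^{y'})\le\max\{K(y),K(y')\}\,|y-y'|_\Gamma\qquad\text{for all }y,y'\in\R^J,
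\end{equation}
in which the distribution of $K(y)$ is controlled by $J$ alone. The function $K$ is bounded on balls, so \eqref{eq:new} contains \eqref{eq:old}. The table shows the resulting Lipschitz constant on a set of data of probability $1-\delta$, for a fixed small $\delta$. The upper bounds hold for every prior, every bounded forward map and every $\Gamma$. The lower bounds are exhibited by level set models satisfying the hypotheses of \cite{DIS}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Noise level & Upper bound & Lower bound\\
\hline
Known, outside a set of small measure & $J^{1/4}$ & $J^{1/4}$\\
Unknown, with a smooth hyperprior & $J^{1/4}$ & $J^{1/4}$\\
Known, arbitrary & $J^{3/8}$ & $J^{1/3}$\\
\hline
\end{tabular}
\end{center}

In the last row we show that $J^{3/8}$ is the exact worst-case order of the weak $L^4$ norm of $K$. For fixed $\delta$ we do not close the gap between $1/3$ and $3/8$.

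As a second contribution we show that, for known noise, $J$ may be replaced by an effective dimension, and we estimate this dimension for point observations of a level set field. For a planar periodic field with the smoothness used in the experiments of \cite{DIS}, the exponents $3/8$ and $1/4$ become $3/40+\eps$ and $1/20+\eps$, still uniformly in the noise.

\subsection{Structure of the Paper}

In section \ref{sec:P} we recall the model, state the main theorem and relate it to known bounds on posterior covariances. In section \ref{sec:H} we treat the noise level as a hierarchical parameter. Section \ref{sec:E} concerns particular forward maps: those which give the lower bounds, and point observations. We conclude in section \ref{sec:C}. All proofs are in the Appendix.

\section{Stability of the Posterior}\label{sec:P}

Subsections \ref{ssec:prior} and \ref{ssec:like} describe the prior and likelihood of \cite{DIS} and define the effective dimension. The main theorem is stated in subsection \ref{ssec:post}, and its ingredients are discussed in subsection \ref{ssec:rel}.

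\subsection{Prior}\label{ssec:prior}

Let $D=\R^d/\mathbb Z^d$ and $X=C(D)$. Fix $\alpha>d/2$ and put $\nu=\alpha-d/2$. For $\tau>0$ let $\mu_0^\tau=N(0,(\tau^2I-\Delta)^{-\alpha})$, with the Laplacian restricted to functions of mean zero. Given a probability measure $\pi_0$ on $\R^+$, the prior on the level set function $u$ and the inverse length scale $\tau$ is
\[
\mu_0(\dee u,\dee\tau)=\mu_0^\tau(\dee u)\,\pi_0(\dee\tau).
\]
This particular form is used only in section \ref{sec:E}. Theorems \ref{t:main} and \ref{t:hier} hold, with the same proofs, for any prior. In particular they cover other domains and boundary conditions.

\subsection{Likelihood}\label{ssec:like}

Fix levels $-\infty=c_0<c_1<\dots<c_n=\infty$ and values $\kappa_1,\dots,\kappa_n\in\R$. The level set map is given by
\[
F(u,\tau)(x)=\kappa_i\quad\text{if}\quad \tau^{-\nu}c_{i-1}\le u(x)<\tau^{-\nu}c_i .
\]
For a forward operator $S$ with values in $\R^J$ we put $\G=S\circ F$. The data are
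\begin{equation}\label{eq:data}
y=\G(u,\tau)+\gamma\eta,\qquad \eta\sim N(0,\Gamma),\qquad \gamma\in[1,2],
\end{equation}
with $\eta$ independent of $(u,\tau)\sim\mu_0$. We write $\PP_\gamma$ for the law of $y$. The model of \cite{DIS} is the case $\gamma=1$. The positive definite matrix $\Gamma$ is arbitrary, so the noise may be as small as we please; the factor $\gamma$ allows us to compare nearby noise levels.

\begin{assumption}\label{ass}
The map $\G$ is measurable and bounded.
\end{assumption}

This follows from the hypotheses of \cite{DIS}, where $S$ is also required to be continuous. None of our probability estimates depends on the bound for $\G$.

\begin{definition}\label{def:N}
Let $g=\Gamma^{-1/2}\G(u,\tau)$ with $(u,\tau)\sim\mu_0$, and let $\xi\sim N(0,I_J)$ be independent of $g$. A number $N\ge1$ is an \emph{effective dimension} if for every $v>0$ there is a Borel map $\hat g:\R^J\to\R^J$ such that
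\[
\E\,|g-\hat g(g+\sqrt v\,\xi)|^3\le (vN)^{3/2}.
\]
\end{definition}

Since $\E|\xi|^4=J^2+2J$, the choice $\hat g(z)=z$ shows that $N=J+1$ is always an effective dimension.

\subsection{Posterior}\label{ssec:post}

The joint law of $(u,\tau,y)$ has a strictly positive density with respect to the product of $\mu_0$ and Lebesgue measure. A regular conditional distribution of $(u,\tau)$ given $y$ is therefore defined, for every $y$, by
\[
\frac{\dee\mu^y}{\dee\mu_0}(u,\tau)=\frac1{Z(y)}\exp\Big(-\frac1{2\gamma^2}|y-\G(u,\tau)|_\Gamma^2\Big),\qquad Z(y)\in(0,1].
\]
We normalize the Hellinger distance between densities $p$ and $q$ by $\dH^2=\frac12\int(\sqrt p-\sqrt q)^2$, so that $\dH\le1$ and $\dTV\le\sqrt2\,\dH$. We call a Borel function $K:\R^J\to[0,\infty)$ an \emph{envelope} of the family $(\mu^y)$ if \eqref{eq:new} holds. Up to a factor of two, this is a gradient in the sense of Haj{\l}asz \cite{Hajlasz}. The following is proved in the Appendix.

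\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let Assumption \ref{ass} hold and let $N$ be an effective dimension, for example $N=J+1$. For each $\gamma\in[1,2]$ the posterior has an envelope $K_\gamma$, bounded on bounded sets, such that:
\begin{enumerate}[(i)]
\item for every $\gamma\in[1,2]$,
\[
\PP_\gamma(K_\gamma>L)\le \frac{CN^{3/2}}{L^4}\qquad\text{for all }L>0;
\]
\item for every $\theta\in(0,1)$, and every $\gamma\in[1,2]$ outside a set of Lebesgue measure at most $\theta$,
\[
\PP_\gamma(K_\gamma>L)\le \frac{CN}{\theta L^4}\qquad\text{for all }L>0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item Given $\delta\in(0,1)$, put $L=(C/\delta)^{1/4}N^{3/8}$ in case (i), and $L=(CN/(\theta\delta))^{1/4}$ in case (ii). The set $B=\{K_\gamma\le L\}$ has probability at least $1-\delta$, and
\[
\dH(\mu^y,\mu^{y'})\le L\,|y-y'|_\Gamma\qquad\text{for all }y,y'\in B.
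\]
The perturbation $y'-y$ may depend on $y$ in any way, provided both points lie in $B$.

\item The bound on posterior expectations in \cite[Theorem 2.4]{DIS} also becomes uniform. Let $f\in L^2_{\mu_0}(X\times\R^+;E)$, with $E$ a separable Banach space. The average of $\mu^y$ under $\PP_\gamma$ is $\mu_0$. Hence $\E^{\mu^y}\|f\|_E^2\le\delta^{-1}\|f\|_{L^2_{\mu_0}}^2$ on a set $B'$ of probability at least $1-\delta$. For $y,y'\in B\cap B'$ the Cauchy--Schwarz inequality gives
\[
\|\E^{\mu^y}f-\E^{\mu^{y'}}f\|_E\le \sqrt{8/\delta}\;L\,\|f\|_{L^2_{\mu_0}}\,|y-y'|_\Gamma .
\]

\item Some data must be excluded. Suppose that $J=\gamma=1$, that $\Gamma=\sigma^2$, and that $\G=\pm1$ with equal probabilities. Then $\dH(\mu^0,\mu^y)/|y|_\Gamma\to1/(\sqrt8\,\sigma)$ as $y\to0$. Thus no constant in \eqref{eq:old} is uniform in the noise.
\end{enumerate}
\end{remark}

\subsection{Relation to Covariance Bounds}\label{ssec:rel}

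Let $A(y)$ be the posterior covariance of $g$. The infinitesimal Lipschitz constant of the posterior at $y$ is a multiple of $\|A(y)\|^{1/2}$, and much is known about $A$. The derivative of the minimum mean square error with respect to the signal-to-noise ratio is $-\E\tr A^2$ \cite{GWSV,PP}. Integrating this identity over the noise level is a standard device in stochastic localization \cite{Eldan} and in the analysis of diffusion models \cite{Benton}. At a fixed noise level, Dytso et al.\ \cite{Dytso} bound $\E\tr A^2$ by a quantity of order $J^2$, and they find the scale $J^{-1/2}$ for phase transitions of the error. The sharp dimension dependence of the posterior covariance is given in \cite[Proposition 5.1]{DF}, together with consequences for the regularity of the posterior mean near a typical point. We therefore claim no novelty for our covariance bound, Lemma \ref{l:fixed}, in the case $N=J+1$.

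Such bounds do not by themselves give \eqref{eq:new}, because the segment between two typical points need not be typical. Ambrosio, Bru\`e and Trevisan \cite{ABT} pass from derivatives to two-point estimates, without loss in the dimension, by smoothing at the scale of $|y-y'|$. We borrow this idea. Their theorem, however, needs a Gaussian reference measure or a lower curvature bound, which $\PP_\gamma$ does not satisfy uniformly. Moreover, for the Hilbert space valued map $y\mapsto\sqrt{\dee\mu^y/\dee\mu_0}$, it would involve the Hilbert--Schmidt norm of the derivative. That norm is a multiple of $(\tr A)^{1/2}$, which can be of order $\sqrt J$.

We smooth only the posterior mean. The Hellinger distance between two posteriors is controlled by their own means and covariances, with no reference to intermediate data (Lemma \ref{l:hell}). The two means are then compared through one noisier observation which could have come from either data vector (Proposition \ref{p:env}). To our knowledge the resulting two-point estimates, and the lower bounds of section \ref{sec:E}, are new.

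\section{Hierarchical Treatment of the Noise Level}\label{sec:H}

The exceptional set in Theorem \ref{t:main}(ii) cannot be removed, as we show in the next section. It does disappear if the noise level is inferred from the data along with the length scale.

In \eqref{eq:data} let $v=\gamma^2$ be random and independent of $(u,\tau,\eta)$. Suppose that it has a density $\varpi\in C^1(\R)$, supported in $[1,4]$, with finite Fisher information
\[
\mathcal I(\varpi)=\int_{\{\varpi>0\}}\frac{\varpi'(v)^2}{\varpi(v)}\,\dee v .
\]
Write $\PP_\varpi$ for the law of $y$. The posterior on $(u,\tau,v)$ is proportional to
\[
v^{-J/2}\exp\Big(-\frac1{2v}|y-\G(u,\tau)|_\Gamma^2\Big)\,\mu_0(\dee u,\dee\tau)\,\varpi(v)\,\dee v .
\]

\begin{theorem}\label{t:hier}
Let Assumption \ref{ass} hold. The posterior on $(u,\tau,v)$ has an envelope $K$, bounded on bounded sets, such that
\[
\PP_\varpi(K>L)\le \frac{C\big(1+\mathcal I(\varpi)^{1/2}\big)J}{L^4}\qquad\text{for all }L>0,
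\]
where $C$ is an absolute constant.
\end{theorem}

This does not follow by averaging Theorem \ref{t:main}, since the posterior on $v$ also moves with the data. The proof uses the score of $\PP_\varpi$ in place of the posterior mean.

\section{Particular Forward Maps}\label{sec:E}

In subsection \ref{ssec:lower} we give the lower bounds. In subsection \ref{ssec:id} we turn to point observations, for which the effective dimension is much smaller than $J$.

\subsection{Extremal Forward Maps}\label{ssec:lower}

Take the prior of subsection \ref{ssec:prior}, with any $d$, $\alpha$ and $\pi_0$. Take two phases $\kappa_1\ne\kappa_2$ separated by the level $c_1=0$. Fix $p\in[1,\infty)$ and any $\Gamma$. We call $S$ \emph{admissible} if it is a bounded continuous map from $L^p(D)$ to $\R^J$. Such maps satisfy the hypotheses of \cite{DIS}.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that the following hold.
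\begin{enumerate}[(i)]
\item If $J^{-1/2}\le\delta\le c$, there is an admissible $S$ for which every envelope $K$ of the posterior at $\gamma=1$ satisfies
\[
\PP_1\big(K>c\,(J/\delta)^{1/3}\big)\ge\delta .
\]
\item If $J^{-1/3}\le\delta\le c$, there is an admissible $S$ for which, at every $\gamma\in[1,2]$, every envelope $K$ of the posterior satisfies
\[
\PP_\gamma\big(K>c\,(J/\delta)^{1/4}\big)\ge\delta .
\]
\item If $J\ge1/c$, there is an admissible $S$ for which, in the setting of section \ref{sec:H}, every envelope $K$ of the posterior satisfies
\[
\PP_\varpi\big(K>c\,J^{1/4}\big)\ge c .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item Part (i) with $\delta=J^{-1/2}$ gives $\sup_LL^4\PP_1(K>L)\ge c^4J^{3/2}$. Thus the factor $N^{3/2}$ in Theorem \ref{t:main}(i) is optimal. Part (i) with $\delta$ fixed shows that the exponent $1/4$ fails at some noise levels.
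\item Part (ii) shows that Theorem \ref{t:main}(ii) is optimal in its dependence on both $J$ and $\delta$. Part (iii) shows that Theorem \ref{t:hier} is optimal in its dependence on $J$.
\item The construction rests on a familiar feature of channel coding: a good code of length $k$ passes from decodable to undecodable in a window of noise levels of relative width $k^{-1/2}$ \cite{PPV,Dytso}. In that window the posterior is sensitive to the data with probability of order at least $k^{-1/2}$. We use about $\sqrt k$ independent codes to make this event likely, and about $\sqrt k$ such groups to cover all noise levels.
\end{enumerate}
\end{remark}

\subsection{Identity Map}\label{ssec:id}

The first example of \cite{DIS} consists of point observations of the piecewise constant field:
\[
\G(u,\tau)=\big(F(u,\tau)(q_1),\dots,F(u,\tau)(q_J)\big).
\]
Assumption \ref{ass} holds for this map. We allow any number of phases. We suppose that the points $q_j\in D$ have pairwise distances at least $\varrho J^{-1/d}$, for some $\varrho>0$, as on a uniform grid.

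\begin{theorem}\label{t:id}
Suppose that $\nu>1$ and that $\pi_0$ has moments of all orders. For every $\eps>0$ there is $C=C(\eps,d,\alpha,n,\pi_0,\varrho)$ such that
\[
N=C\,J^{\frac{d-1}{\nu+d-1}+\eps}
\]
is an effective dimension for every $J$ and every $\Gamma$.
\end{theorem}

The exponent is the one familiar from the estimation of smooth boundaries \cite{MT}. For $d=2$ and $\alpha=5$, Theorem \ref{t:main} now gives a Lipschitz constant of order $J^{3/40+\eps}$ at every noise level, and of order $J^{1/20+\eps}$ at most noise levels. We do not claim that these two exponents are optimal.

\section{Conclusions}\label{sec:C}

We have shown that, on a set of data of high probability, the level set posterior is Lipschitz with a constant which does not depend on the noise covariance, the prior or the forward map. The optimal growth of this constant is $J^{1/4}$, both at most noise levels and when the noise level is inferred.

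Probability here refers to data generated by the model, and both data vectors must lie in the good set. Our bounds say nothing about how often a misspecified model produces such data. It also remains to find the exact exponent, between $1/3$ and $3/8$, at a prescribed noise level and a fixed confidence.

\appendix
\section{Appendix}

\subsection{Proof of Theorems}

We work throughout with $g=\Gamma^{-1/2}\G(u,\tau)$ and $z=\Gamma^{-1/2}y$, so that $|y-y'|_\Gamma=|z-z'|$, and we index posteriors by $z$. The symbols $\xi,\xi',\xi''$ denote standard Gaussian vectors, independent of each other and of everything else. For matrices, $\|\cdot\|$ is the operator norm.

For $v>0$ let $Y_v=g+\sqrt v\,\xi$. Let $a_v(z)$ and $A_v(z)$ be the mean and covariance of $g$ given $Y_v=z$, and put
\[
m(v)=\E|g-a_v(Y_v)|^2 .
\]
Since $g$ is bounded, $a_v(z)$ and $A_v(z)$ are bounded and smooth, and differentiating Bayes' formula gives $\nabla a_v=A_v/v$. We use the derivative formula of \cite{GWSV,PP} mentioned in subsection \ref{ssec:rel}. With signal-to-noise ratio $1/v$, it states that $m\in C^1(0,\infty)$ and
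\begin{equation}\label{eq:mmse}
m'(v)=v^{-2}\,\E\tr A_v(Y_v)^2 .
\end{equation}

\begin{lemma}\label{l:fixed}
If $N$ is an effective dimension, then $m(v)\le vN$ and $m'(v)\le4N^{3/2}$ for all $v>0$.
\end{lemma}

\begin{proof}
The first bound holds because $a_v$ minimizes the mean square error.

For the second, put $Y'=g+\sqrt{2v}\,\xi'$ and $Y''=g+\sqrt{2v}\,\xi''$. We may realize $Y_v$ as $(Y'+Y'')/2$, and the law of $g$ given $(Y',Y'')$ is then its law given $Y_v$. Write $a=a_v(Y_v)$ and $A=A_v(Y_v)$. Let $\hat g=\hat g(Y')$ be the estimator of Definition \ref{def:N} for the variance $2v$, and let $R=g-\hat g$.

Given $(Y',Y'')$, the vector $R$ has mean $a-\hat g$ and covariance $A$. Therefore
\[
\E\tr A^2\le\E\langle R,AR\rangle,\qquad \E|a-\hat g|^3\le\E|R|^3 .
\]
The pair $(R,\hat g)$ does not depend on $\xi''$, and the Jacobian of $a$ with respect to $\xi''$ is $A/\sqrt{2v}$. Gaussian integration by parts and H\"older's inequality give
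\begin{align*}
\E\langle R,AR\rangle&=\sqrt{2v}\;\E\big[\langle R,\xi''\rangle\langle R,a-\hat g\rangle\big]\\
&\le\sqrt{2v}\,\Big(\E\big[|\langle R,\xi''\rangle|^{3/2}|R|^{3/2}\big]\Big)^{2/3}\big(\E|R|^3\big)^{1/3}
\le\sqrt{2v}\;\E|R|^3 .
\end{align*}
The right-hand side is at most $4v^2N^{3/2}$, and we conclude by \eqref{eq:mmse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $v=\gamma^2\in[1,4]$ and
\[
M(v)=\sup_{0<\eps\le1}\frac{m(v+\eps)-m(v)}{\eps}.
\]
We apply Proposition \ref{p:env} below with
\[
Y=Y_v,\qquad a=a_v/v,\qquad b_\eps=a_{v+\eps}/v,\qquad \lambda=\|A_v\|/v^2 .
\]

Let $h=z'-z$. Up to an additive constant, $\log(\dee\mu^{z'}/\dee\mu^z)$ equals
\[
\varphi=\Big\langle h,\ \frac gv-\frac{a(z)+a(z')}2\Big\rangle .
\]
Its second moment under $\mu^z$ is at most $|h|^2\big(\lambda(z)+\frac14|a(z)-a(z')|^2\big)$. The same bound, with $\lambda(z')$, holds under $\mu^{z'}$. Lemma \ref{l:hell} therefore gives hypothesis \eqref{eq:H1}.

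By \eqref{eq:mmse} and $v\ge1$ we have $\E\lambda(Y)^2\le m'(v)\le M(v)$. Next, $g-a_v(Y)$ has conditional mean zero given $(Y,\xi')$. By Pythagoras' theorem,
\[
\E|a_v(Y)-a_{v+\eps}(Y+\sqrt\eps\,\xi')|^2=m(v+\eps)-m(v)\le\eps M(v).
\]
Thus hypothesis \eqref{eq:H2} holds with $M=\max\{1,M(v)\}$. The proposition provides an envelope, bounded on bounded sets, such that
\[
\PP_\gamma(K_\gamma>L)\le C\max\{1,M(v)\}\,L^{-4}\qquad\text{for all }L>0.
\]

Lemma \ref{l:fixed} gives $M(v)\le4N^{3/2}$, which proves (i). For (ii), apply the one-sided Hardy--Littlewood maximal inequality to the nonnegative function $m'\mathbf 1_{[1,5]}$. For every $s>0$ it gives
\[
\big|\{v\in[1,4]:M(v)>s\}\big|\le\frac{m(5)-m(1)}s\le\frac{5N}s .
\]
Take $s=5N/\theta$. The map $v\mapsto\sqrt v$ is a contraction on $[1,4]$, so the corresponding set of $\gamma$ has measure at most $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hier}]
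Now $v\sim\varpi$. For $\eps\in[0,1]$ let $W_\eps=g+\sqrt v\,\xi+\sqrt\eps\,\xi'$, and let $p_\eps$ be its density. Define
\[
s_\eps=\nabla\log p_\eps,\qquad I(\eps)=\E|s_\eps(W_\eps)|^2,\qquad \psi_\eps=\frac{g-W_\eps}{v+\eps}.
\]
Differentiating the mixture formula for $p_\eps$ gives $s_\eps(W_\eps)=\E[\psi_\eps\,|\,W_\eps]$. Since $g$ is bounded and $v\in[1,4]$, the density $p_\eps$ has Gaussian tails and the derivatives of $\log p_\eps$ grow at most polynomially. This justifies the differentiations below.

Let $f_t$ be the density of $g+\sqrt t\,\xi$ for fixed $t$. Then $p_\eps=\int\varpi(t)f_{t+\eps}\,\dee t$, and so $\partial_\eps p_\eps=-\int\varpi'(t)f_{t+\eps}\,\dee t$. Note that $\varpi'=0$ wherever $\varpi=0$. Differentiating $I(\eps)=\int|\nabla p_\eps|^2/p_\eps$, we obtain
\begin{align*}
I'(\eps)&=\int\Big(2\langle s_\eps,\nabla\partial_\eps p_\eps\rangle-|s_\eps|^2\,\partial_\eps p_\eps\Big)\dee z\\
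&=-\E\Big[\frac{\varpi'(v)}{\varpi(v)}\Big(2\langle s_\eps(W_\eps),\psi_\eps\rangle-|s_\eps(W_\eps)|^2\Big)\Big].
\end{align*}
By Jensen's inequality, $\E|s_\eps(W_\eps)|^4\le\E|\psi_\eps|^4\le(J+1)^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:fisher}
|I'(\eps)|\le M_0:=3\,\mathcal I(\varpi)^{1/2}(J+1).
\end{equation}
On the other hand $\partial_\eps p_\eps=\frac12\Delta p_\eps$. The classical formula for the dissipation of Fisher information along the heat flow (see \cite{Villani}) therefore gives
\begin{equation}\label{eq:diss}
I'(\eps)=-\E\|\nabla s_\eps(W_\eps)\|_{\mathrm{HS}}^2 .
\end{equation}

We apply Proposition \ref{p:env} with
\[
Y=W_0,\qquad a=s_0,\qquad b_\eps=s_\eps,\qquad \lambda=\|\nabla s_0\|_{\mathrm{HS}}+2 .
\]
By \eqref{eq:fisher} and \eqref{eq:diss}, $\E\lambda(Y)^2\le2M_0+8$. Convolution commutes with the gradient, so $s_\eps(W_\eps)=\E[s_0(W_0)\,|\,W_\eps]$. Hence
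\[
\E|s_0(W_0)-s_\eps(W_\eps)|^2=I(0)-I(\eps)\le M_0\,\eps .
\]
Thus \eqref{eq:H2} holds with $M=2M_0+8$.

It remains to check \eqref{eq:H1}. Under the posterior $\mu^z$, the vector $(g-z)/v$ has mean $a(z)$ and covariance $\nabla s_0(z)+\E^{\mu^z}[1/v]\,I_J$. The norm of this covariance is at most $\lambda(z)-1$. Let $h=z'-z$ with $|h|\le1$. Up to an additive constant, $\log(\dee\mu^{z'}/\dee\mu^z)$ equals
\begin{align*}
\varphi&=\Big\langle h,\ \frac{g-(z+z')/2}{v}-\frac{a(z)+a(z')}2\Big\rangle\\
&=\Big\langle h,\frac{g-z}v-a(z)\Big\rangle+\frac12\langle h,a(z)-a(z')\rangle-\frac{|h|^2}{2v}.
\end{align*}
It follows that $\E^{\mu^z}\varphi^2\le3|h|^2\big(\lambda(z)+\frac14|a(z)-a(z')|^2\big)$. The symmetric bound holds under $\mu^{z'}$, and Lemma \ref{l:hell} gives \eqref{eq:H1}. The theorem now follows from Proposition \ref{p:env}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
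All constants in this proof are absolute. We assume that $\delta\le1/200$ and that $k$ is a sufficiently large integer.

\emph{Step 1: one block.} By the Gilbert--Varshamov bound there is a binary linear code of length $k$ with minimum distance at least $k/4$ and at least $2^{k/6}$ words. Identify it with a set $\V\subset\{\pm k^{-1/2}\}^k$ of unit vectors. Distinct $e,e'\in\V$ satisfy $\langle e,e'\rangle\le1/2$. By linearity, a group of coordinate sign changes acts transitively on $\V$.

Suppose that we observe $x=\rho e+\xi\in\R^k$, where $e$ is uniform on $\V$ and $\rho>0$. Let $P$ be the law of $x$. The posterior probability of $e$ is $\pi_e(x)=1/(1+\exp(-\Lambda_e(x)))$, where
\[
\Lambda_e(x)=-\log\sum_{e'\ne e}\exp\big(\rho\langle x,e'-e\rangle\big).
\]
The gradient of $\Lambda_e$ is $\rho$ times a convex combination of the vectors $e-e'$. Hence
\begin{equation}\label{eq:slope}
|\nabla\Lambda_e|\le2\rho,\qquad \rho/2\le\langle\nabla\Lambda_e,e\rangle\le2\rho .
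\end{equation}

Put $f(\rho,\xi)=\Lambda_e(\rho e+\xi)$. By symmetry its law does not depend on $e$. Since $k/10\le\log(|\V|-1)\le k$, we have
\[
\tfrac12\rho^2-2\rho\sqrt k-k\le\E f(\rho,\xi)\le2\rho^2+2\rho\sqrt k-k/10 .
\]
So $\E f(\rho_*,\xi)=0$ for some $\rho_*\in[\sqrt k/25,5\sqrt k]$. From now on let $|\rho-\rho_*|\le1$, so that $\sqrt k/50\le\rho\le6\sqrt k$.

The bound $|\partial_\rho f|\le4\rho+2|\xi|$ gives $|\E f(\rho,\xi)|\le C\sqrt k$. By \eqref{eq:slope} and the Gaussian Poincar\'e inequality, the variance of $f(\rho,\xi)$ is at most $4\rho^2$. Write $\xi=\xi^\perp+\zeta e$ with $\xi^\perp\perp e$. Using \eqref{eq:slope} again, we get $\E|f(\rho,\xi^\perp)|\le C\sqrt k$. Hence $|f(\rho,\xi^\perp)|\le2C\sqrt k$ with probability at least $1/2$.

On this event, \eqref{eq:slope} shows that the set of $\zeta$ with $0<f(\rho,\xi^\perp+\zeta e)\le1$ is an interval of length at least $1/(2\rho)$. It lies in $[-C_0,C_0]$ for a constant $C_0$. Since $\zeta$ is a standard Gaussian independent of $\xi^\perp$, the set
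\[
U_e=\{x:\ 0<\Lambda_e(x)\le1,\ |\langle x,e\rangle-\rho|\le C_0\}
\]
has $N(\rho e,I_k)$-measure at least $q:=c'k^{-1/2}$, for a constant $c'>0$. The sets $U_e$ are disjoint, because $\pi_e>1/2$ on $U_e$. Their union has $P$-measure at least $q$, and we choose a Borel subset $U$ of it with $P(U)=q$.

Define $\Theta x=x+4e/\rho$ for $x\in U\cap U_e$. By \eqref{eq:slope} we have $2<\Lambda_e(\Theta x)\le9$. Hence $\Theta$ is injective, $\Theta U$ is disjoint from $U$, and
\begin{equation}\label{eq:gap}
\pi_e(\Theta x)-\pi_e(x)>\frac1{1+\exp(-2)}-\frac1{1+\exp(-1)}>0.149 .
\end{equation}
By Bayes' formula the density of $P$ is proportional to $\exp(-|x-\rho e|^2/2)/\pi_e(x)$. The ratio of its values at $\Theta x$ and at $x$ is therefore
\[
\frac{\pi_e(x)}{\pi_e(\Theta x)}\exp\Big(-\frac{4(\langle x,e\rangle-\rho)}\rho-\frac8{\rho^2}\Big),
\]
which lies in $[1/3,2]$ for large $k$. In particular $P(U\cup\Theta U)\le3q$.

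\emph{Step 2: many blocks.} Put $n_0=\lceil16\delta/q\rceil$, so that $16\delta\le n_0q\le1/6$. Let $g_*\in\R^J$ consist of independent blocks of length $k$, followed by zeros. Each block is uniform on a multiple of $\V$, and we call the multiplier its amplitude. Let $\PP_{*,\gamma}$ be the law of $z=g_*+\gamma\xi$. Suppose that $n_0$ designated blocks have amplitude $\gamma\rho$, where $|\rho-\rho_*|\le1$.

Let $E$ be the set of $z$ such that exactly one designated block of $z/\gamma$ lies in $U\cup\Theta U$, and that block lies in $U$. Then
\[
\PP_{*,\gamma}(E)\ge n_0q(1-3q)^{n_0-1}\ge n_0q/2\ge8\delta .
\]
Let $\Theta$ act on $E$ by moving that block of $z/\gamma$. This is an injective piecewise translation, it reduces the density by a factor of at most $3$, and $|\Theta z-z|\le400/\sqrt k$. If a Borel set $H$ meets every pair $\{z,\Theta z\}$ with $z\in E$, then
\[
8\delta\le\PP_{*,\gamma}(E\cap H)+\PP_{*,\gamma}(\Theta^{-1}H)\le4\,\PP_{*,\gamma}(H).
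\]

Each $z\in E\cup\Theta E$ singles out one block and one codeword, and these are the same for the two points of a pair. Let $T_z$ be the event that this block of $g_*$ carries this codeword, and let $\pi(z)$ be its posterior probability. By independence of the blocks and \eqref{eq:gap}, we have $\pi(\Theta z)-\pi(z)>0.149$ on $E$.

Now let $(Q^z)$ be any probability kernel, with envelope $K$, on the space where $g_*$ is defined. Put
\[
\mathcal N=\{z\in E\cup\Theta E:\ |Q^z(T_z)-\pi(z)|>1/100\}.
\]
If $z\in E$ and neither $z$ nor $\Theta z$ lies in $\mathcal N$, then $\dTV(Q^z,Q^{\Theta z})>1/8$. So $\dH(Q^z,Q^{\Theta z})>1/12$, and $K>\sqrt k/5000$ at one of the two points. Taking $H=\{K>\sqrt k/5000\}\cup\mathcal N$, we obtain
\begin{equation}\label{eq:core}
\PP_{*,\gamma}(K>\sqrt k/5000)\ge2\delta-\PP_{*,\gamma}(\mathcal N).
\end{equation}

\emph{Step 3: realization by a level set model.} The law of $\kappa=F(u,\tau)$ on $L^p(D)$ is invariant under translations of the torus. An atom of this law would have a finite orbit. Orbits are connected, so an atom would be a constant function. But $u$ is almost surely continuous, nonzero and of mean zero, so $\kappa$ is almost surely not constant. Thus the law has no atoms.

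We can therefore partition $L^p(D)$ into finitely many Borel sets with any prescribed probabilities. This gives a Borel map $S_*$ with finitely many values such that $g_*=\Gamma^{-1/2}S_*(\kappa)$ has the law required in Step 2. Put $\eps=\delta/402$. By the theorems of Lusin and Tietze there is an admissible $S$ with $S(\kappa)=S_*(\kappa)$ outside an event of probability $\eps$.

The joint laws of the unknown and the data under $S$ and $S_*$ are within $\eps$ in total variation, whether the noise level is known or not. The same holds for the laws of the data. If $\mu^z$ and $\mu_*^z$ are the two posteriors, the triangle inequality gives
\begin{equation}\label{eq:close}
\E_*\,\dTV(\mu^z,\mu_*^z)\le2\eps,
\end{equation}
where $\E_*$ refers to the model $S_*$. For a known noise level take $Q^z=\mu^z$. Markov's inequality gives $\PP_{*,\gamma}(\mathcal N)\le200\eps$, and \eqref{eq:core} yields
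\begin{equation}\label{eq:final}
\PP_\gamma(K>\sqrt k/5000)\ge2\delta-201\eps\ge\delta .
\end{equation}

\emph{Step 4: parts (i) and (ii).} Below, $c''$ is a small constant. The constant $c$ of the theorem is chosen afterwards, small enough that the stated ranges force $k$ to be large.

For (i), use $n_0$ blocks of amplitude $\rho_*$. They occupy at most $C(\delta k^{3/2}+k)$ coordinates. This is at most $J$ when $k=\lfloor c''(J/\delta)^{2/3}\rfloor$ and $\delta\ge J^{-1/2}$. The claim follows from \eqref{eq:final}.

For (ii), use $n_0$ blocks of each amplitude $\rho_*+i$, where $0\le i\le\lceil\rho_*\rceil$. For every $\gamma\in[1,2]$ one of these amplitudes is within $1$ of $\gamma\rho_*$, so \eqref{eq:final} applies. The blocks occupy at most $C(\delta k^2+k^{3/2})$ coordinates. This is at most $J$ when $k=\lfloor c''(J/\delta)^{1/2}\rfloor$ and $\delta\ge J^{-1/3}$.

\emph{Step 5: part (iii).} Use the blocks of part (ii), with $\delta=1/200$ and $k=\lfloor c''\sqrt J\rfloor$. At least $J/2$ coordinates of $g_*$ then vanish. Let $\hat v$ be the mean square of the corresponding coordinates of $z$. It satisfies $\E_*|\hat v-v|\le C/\sqrt J$. Let $v'$ be a further draw from the posterior of $v$ under $S_*$. The pairs $(v,z)$ and $(v',z)$ have the same law, so
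\begin{equation}\label{eq:v}
\E_*|v-v'|\le C/\sqrt J .
\end{equation}

Fix $v=\gamma^2$, and take the sets of Step 2 for this $\gamma$. Let $z\in E\cup\Theta E$. If the noise variance were known to be $t\in[1,4]$, the posterior log-odds of $T_z$ would have the form
\[
\Lambda(t)=-\log\sum_{e'\ne e}\exp(r_{e'}/t),
\]
with numbers $r_{e'}$ independent of $t$. The derivative of $t\Lambda(t)$ is minus the entropy of the probability vector proportional to $\exp(r_{e'}/t)$. It therefore lies in $[-k,0]$. Since $0<\Lambda(v)\le9$, we get $|\Lambda(t)-\Lambda(v)|\le(k+9)|t-v|$. The corresponding probabilities differ by at most $k|t-v|$. Averaging $t$ over its posterior gives
\[
|\mu^z(T_z)-\pi(z)|\le\dTV(\mu^z,\mu_*^z)+k\int|t-v|\,\mu_*^z(\dee t),
\]
where $\mu^z$ and $\mu_*^z$ are now the posteriors on $(u,\tau,v)$.

Use this estimate and Markov's inequality to bound $\PP_{*,\gamma}(\mathcal N)$ in \eqref{eq:core}, with $Q^z=\mu^z$. Then integrate over $v\sim\varpi$. By \eqref{eq:close} and \eqref{eq:v},
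\[
\PP_\varpi(K>\sqrt k/5000)\ge2\delta-201\eps-Ck/\sqrt J .
\]
This is at least $\delta$ when $c''$ is small.
\end{proof}

For Theorem \ref{t:id} we use a standard bound for complexity penalized least squares, in the spirit of \cite{BC}.

\begin{lemma}\label{l:code}
Suppose that $g$ takes values in a finite set $\mathcal X$, and that $\ell:\mathcal X\to[0,\infty)$ satisfies $\sum_x\exp(-\ell(x))\le1$. Then $N=8\,(\E\ell(g)^2)^{1/2}+12$ is an effective dimension.
\end{lemma}

\begin{proof}
By rescaling $g$ we may take $v=1$. Let $\hat g$ minimize $|g+\xi-x|^2+4\ell(x)$ over $x\in\mathcal X$. Comparison with $x=g$ gives
\[
V:=\tfrac18|\hat g-g|^2-\ell(g)\le\tfrac12\langle\xi,\hat g-g\rangle-\tfrac18|\hat g-g|^2-\ell(\hat g).
\]
Consequently
\[
\E\exp V\le\sum_{x\in\mathcal X}\E\exp\big(\tfrac12\langle\xi,x-g\rangle-\tfrac18|x-g|^2-\ell(x)\big)\le1 .
\]
So $\PP(V>t)\le\exp(-t)$ and $\E V_+^2\le2$. It follows that $(\E|\hat g-g|^4)^{1/2}\le N$, which implies the claim.
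\end{proof}

\begin{proof}[Proof of Theorem \ref{t:id}]
Fix a non-integer $s\in(1,\nu)$. Constants may depend on $s$ and on the parameters listed in the theorem.

\emph{Step 1: the normalized field.} Put
\[
\sigma_\tau^2=\sum_{k\in\mathbb Z^d\setminus\{0\}}(\tau^2+4\pi^2|k|^2)^{-\alpha},\qquad w_k=\sigma_\tau^{-2}(\tau^2+4\pi^2|k|^2)^{-\alpha},
\]
and let $\bar u=u/\sigma_\tau$. Given $\tau$, this is a stationary Gaussian field with unit variance and correlation $r(x)=\sum_kw_k\cos(2\pi k\cdot x)$. Since $c(1+\tau)^{-2\alpha}\le\sigma_\tau^2\le C$, we have
\[
w_k\le C(1+\tau)^{2\alpha}|k|^{-2\alpha}\ \text{ for all }k,\qquad w_k\ge c(1+\tau)^{-2\alpha}\ \text{ for }|k|\le2 .
\]

Let $s<s'<\nu$. By the first bound, $(I-\Delta)^{s'/2}\bar u$ has conditional variance at most $C(1+\tau)^{2\alpha}$ at each point. Since $\pi_0$ has all moments, $\E\|(I-\Delta)^{s'/2}\bar u\|_{L^p}^p<\infty$ for all finite $p$. By Sobolev embedding, $\|\bar u\|_{C^s}$ has all moments. The event
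\[
\Omega=\{\|\bar u\|_{C^s}\le J^\eps\}
\]
therefore fails with probability at most $CJ^{-2}$.

Apply the second bound to the coordinate vectors $k$. This gives $1-r(x)\ge c(1+\tau)^{-2\alpha}|x|^2$, where $|x|$ is the distance to the origin on the torus. Apply it to one coordinate vector and its double. This gives $1+r(x)\ge c(1+\tau)^{-2\alpha}$. Hence, given $\tau$, the pair $(\bar u(x),\bar u(x'))$ has a density bounded by $C(1+\tau)^\alpha/|x-x'|$.

Let $b$ be a measurable function of $\tau$. Consider $P$ points of $D$ with pairwise distances at least $cP^{-1/d}$, and let $\mathcal S(t)$ be the number of them at which $|\bar u-b|\le t$. The $i$-th nearest neighbor of any one point is at distance at least $c(i/P)^{1/d}\ge ci/P$. Therefore
\[
\E\,\mathcal S(t)^2\le Pt+Ct^2\sum_{x\ne x'}|x-x'|^{-1}\le Pt+CP^2t^2\log(2P),
\]
and so
\begin{equation}\label{eq:count}
\big(\E\,\mathcal S(t)^2\big)^{1/2}\le C(1+Pt)\log(2P).
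\end{equation}

\emph{Step 2: describing the observations.} Fix one of the $n-1$ thresholds $b=\tau^{-\nu}c_i/\sigma_\tau$. Cover $D$ by a grid of closed cubes of side $h=1/\lceil J^{1/(s+d-1)}\rceil$. There are at most $CJ$ of them. Order the cubes so that consecutive ones intersect, and assign each $q_j$ to one cube containing it.

Call a cube \emph{active} if $\bar u=b$ somewhere on it, and let $N_1$ be the number of active cubes. The sign of $\bar u-b$ is constant along each run of consecutive inactive cubes. On an active cube let $T$ be the Taylor polynomial of $\bar u-b$ of degree $\lfloor s\rfloor$ at the center. Call a point $q_j$ of that cube \emph{exceptional} if exactly one of the inequalities $T(q_j)\ge0$ and $\bar u(q_j)\ge b$ holds. Let $N_2$ be the number of exceptional points.

The set $\{j:\bar u(q_j)\ge b\}$ is determined by the following items:
\begin{itemize}
\item the sign on the first cube, if it is inactive;
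\item for each active cube: its index, the set $\{j:T(q_j)\ge0\}$, and the sign on the next cube if that cube is inactive;
\item the index of each exceptional point.
\end{itemize}
Polynomials of degree at most $\lfloor s\rfloor$ form a vector space of fixed dimension. By Sauer's lemma they produce at most $(2J)^C$ sets $\{j:T(q_j)\ge0\}$. The description is therefore a word of $1+N_1+N_2$ letters from an alphabet of size $\mathsf A\le(2J)^C$. We use disjoint sets of letters for the three kinds of item. Concatenating the words for all thresholds then gives a word which determines $g$.

For each possible value $x$ of $g$, let $\ell(x)$ be $\log(2\mathsf A)$ times the length of the shortest word describing $x$. Then
\[
\sum_x\exp(-\ell(x))\le\sum_{i\ge1}\mathsf A^i(2\mathsf A)^{-i}=1 .
\]

\emph{Step 3: the length of the description.} On $\Omega$ the center of an active cube satisfies $|\bar u-b|\le CJ^\eps h$. By Taylor's theorem, an exceptional point satisfies $|\bar u-b|\le CJ^\eps h^s$ on $\Omega$. Off $\Omega$ we use $N_1+N_2\le CJ$. Applying \eqref{eq:count} to the centers of the cubes and to the points $q_j$, we obtain
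\[
\big(\E(N_1+N_2)^2\big)^{1/2}\le CJ^\eps\big(h^{1-d}+Jh^s\big)\log(2J)\le CJ^{\frac{d-1}{s+d-1}+\eps}\log(2J).
\]
By Lemma \ref{l:code}, $CJ^{(d-1)/(s+d-1)+\eps}\log^2(2J)$ is an effective dimension, for every $\Gamma$. Since $s$ may be taken arbitrarily close to $\nu$, and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Envelopes from Gaussian Smoothing}

The two results of this subsection make no reference to the inverse problem. The first bounds the Hellinger distance without knowledge of the normalizing constants.

\begin{lemma}\label{l:hell}
Let $P$ and $Q$ be equivalent probability measures with $\log(\dee Q/\dee P)=\varphi-\beta$, where $\beta$ is a constant. Then
\[
\dH(P,Q)^2\le\tfrac14\big(\E^P\varphi^2+\E^Q\varphi^2\big).
\]
\end{lemma}

\begin{proof}
Exchanging $P$ and $Q$ changes the signs of $\varphi$ and $\beta$, so we may assume that $\beta\le0$. Let $p$ and $q$ be densities of $P$ and $Q$, and put $t=\exp(\beta/2)\le1$. Then $t\sqrt q=\sqrt p\,\exp(\varphi/2)$. By the mean value theorem,
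\[
|\sqrt p-t\sqrt q|\le\tfrac12|\varphi|\max\{\sqrt p,\sqrt q\}.
\]
Put $\omega=\int\sqrt{pq}\in[0,1]$. We conclude that
\[
\dH(P,Q)^2=1-\omega\le1-\omega^2\le1-2t\omega+t^2=\int(\sqrt p-t\sqrt q)^2\le\tfrac14\int\varphi^2(p+q).\qedhere
\]
\end{proof}

\begin{proposition}\label{p:env}
Let $(Q^z)_{z\in\R^J}$ be probability measures. Let $\lambda:\R^J\to[0,\infty)$ and $a:\R^J\to\R^J$ be continuous, and let $(\eps,z)\mapsto b_\eps(z)\in\R^J$ be continuous on $[0,1]\times\R^J$. Suppose that, whenever $|z-z'|\le1$,
\begin{equation}\label{eq:H1}
\dH(Q^z,Q^{z'})^2\le|z-z'|^2\big(\lambda(z)+\lambda(z')+|a(z)-a(z')|^2\big).
\end{equation}
Let $Y$ be a random vector independent of $\xi'$. Suppose that, for some $M\ge1$ and all $\eps\in(0,1]$,
\begin{equation}\label{eq:H2}
\E\lambda(Y)^2\le M,\qquad \E|a(Y)-b_\eps(Y+\sqrt\eps\,\xi')|^2\le M\eps .
\end{equation}
Then there is a Borel function $K$, bounded on bounded sets, such that
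\[
\dH(Q^z,Q^{z'})\le\max\{K(z),K(z')\}\,|z-z'|\qquad\text{for all }z,z',
\]
and $\PP(K(Y)>L)\le CML^{-4}$ for all $L>0$. Here $C$ is an absolute constant.
\end{proposition}

\begin{proof}
For $j\ge0$ put $L_j=2^j$ and $\eps_j=L_j^{-2}$. Define
\[
O_j(z)=\{x\in\R^J:\ |a(z)-b_{\eps_j}(x)|\le L_j\}.
\]
Let $B_j$ be the Borel set of those $z$ for which
\[
\lambda(z)\le L_j^2\qquad\text{and}\qquad N(z,\eps_jI_J)\big(O_j(z)\big)\ge\tfrac34 .
\]
By \eqref{eq:H2} and Markov's inequality,
\begin{equation}\label{eq:bad}
\PP(Y\notin B_j)\le\frac M{L_j^4}+\frac{4M\eps_j}{L_j^2}=\frac{5M}{L_j^4}.
\end{equation}

We claim that
\begin{equation}\label{eq:lip}
\dH(Q^z,Q^{z'})\le3L_j|z-z'|\qquad\text{for all }z,z'\in B_j .
\end{equation}
If $|z-z'|>1/L_j$, this holds because $\dH\le1$. Otherwise the total variation distance between $N(z,\eps_jI_J)$ and $N(z',\eps_jI_J)$ is at most $|z-z'|/\sqrt{2\pi\eps_j}<1/2$. The second measure then gives mass greater than $1/4$ to $O_j(z)$, and mass at least $3/4$ to $O_j(z')$. These two sets must intersect, so $|a(z)-a(z')|\le2L_j$. Now \eqref{eq:H1} gives $\dH(Q^z,Q^{z'})^2\le6L_j^2|z-z'|^2$, which proves the claim.

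Choose $r$ with $\PP(|\xi'|\le r)\ge3/4$. As $z$ ranges over a bounded set, the quantities $\lambda(z)$, $a(z)$ and $b_\eps(z+\sqrt\eps\,x)$ remain bounded, uniformly in $\eps\in[0,1]$ and $|x|\le r$. Every bounded set is therefore contained in $B_j$ for all large $j$. It follows that
\[
K(z)=3\min\{L_j:\ z\in B_i\text{ for all }i\ge j\}
\]
is well defined and bounded on bounded sets. If $\max\{K(z),K(z')\}=3L_j$, then $z,z'\in B_j$, and \eqref{eq:lip} gives the required inequality.

Finally, summing \eqref{eq:bad} over $i\ge j$ gives $\PP(K(Y)>3L_j)\le6ML_j^{-4}$. For $L\ge3$ choose $j$ with $3L_j\le L<6L_j$. Then $\PP(K(Y)>L)\le6^5ML^{-4}$. For $L<3$ the same bound holds trivially, because $M\ge1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABT} L.~Ambrosio, E.~Bru\`e and D.~Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $\mathrm{RCD}(K,\infty)$ spaces. \emph{Adv. Math.} 339 (2018), 426--452.

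\bibitem{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37 (1991), 1034--1054.

\bibitem{Benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{International Conference on Learning Representations}, 2024.

\bibitem{CL} N.~Cvetkovi\'c and H.~C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.

\bibitem{DF} \emph{Distribution-free regularity bounds for diffusion models}. Preprint, arXiv:2612.37978, 2026.

\bibitem{DM} E.~Dolera and E.~Mainini. Lipschitz continuity of probability kernels in the optimal transport framework. arXiv:2010.08380, 2020.

\bibitem{DIS} M.~M. Dunlop, M.~A. Iglesias and A.~M. Stuart. Hierarchical Bayesian level set inversion. \emph{Stat. Comput.} 27 (2017), 1555--1584. Numbering as in arXiv:1601.03605.

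\bibitem{Dytso} A.~Dytso, R.~Bustin, D.~Tuninetti, N.~Devroye, H.~V. Poor and S.~Shamai. On the minimum mean $p$-th error in Gaussian noise channels and its applications. \emph{IEEE Trans. Inform. Theory} 64 (2018); arXiv:1607.01461.

\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176 (2020), 737--755.

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57 (2011), 2371--2385.

\bibitem{Hajlasz} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5 (1996), 403--415.

\bibitem{ILS} M.~A. Iglesias, Y.~Lu and A.~M. Stuart. A Bayesian level set method for geometric inverse problems. \emph{Interfaces Free Bound.} 18 (2016), 181--217.

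\bibitem{Latz} J.~Latz. On the well-posedness of Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 8 (2020), 451--482.

\bibitem{MT} E.~Mammen and A.~B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} 23 (1995), 502--524.

\bibitem{PP} M.~Payar\'o and D.~P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 55 (2009), 3613--3628.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56 (2010), 2307--2359.

\bibitem{Santosa} F.~Santosa. A level-set approach for inverse problems involving obstacles. \emph{ESAIM Control Optim. Calc. Var.} 1 (1996), 17--33.

\bibitem{Sprungk} B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems} 36 (2020), 055015.

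\bibitem{Stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19 (2010), 451--559.

\bibitem{Villani} C.~Villani. A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory} 46 (2000), 1695--1696.

\end{thebibliography}

\end{document}
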